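\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\EE}{\mathcal E}
\newcommand{\II}{\mathcal I}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\OO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\LP}{L^2(\mathbb P_X)}
\DeclareMathOperator{\tr}{tr}

\title{Linear-time kernel methods: general kernels, arbitrary designs,\\ and the number of kernel evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fourier expansions allow certain Sobolev kernel estimators to be trained in $\OO(n\log n)$ operations. The algorithm needs a penalty with fast matrix--vector products, and its minimax guarantee needs a bounded input density. We remove both requirements, together with the logarithm. Consider any kernel whose reproducing space embeds in $H^s(\Omega)$, with $s>d/2$, and any input distribution. We compute kernel ridge regression in one pass, $\OO(n)$ operations and $o(n)$ memory, up to an error that is negligible relative to its classical risk bound. The kernel is used as a black box and, up to logarithmic factors, is evaluated only $n^{2d/(2s+d)}$ times. We prove that this exponent is optimal. On a cube, the regularization parameter and the kernel can also be selected from the data in linear time, which gives the Sobolev minimax rate for unknown smoothness and without a density.
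\end{abstract}

\section{Introduction}

\paragraph{Kernel methods.}
Fast algorithms for kernel ridge regression fall into two groups. The first treats the kernel as a black box. Nystr\"om methods with leverage scores \citep{alaoui2015,musco2017} and preconditioning \citep{rudi2017,rudi2018} retain the risk bound of the exact estimator at a cost of about $n\NN$, where $\NN$ is the effective dimension. For smoothness $s$ in dimension $d$, this is $n^{1+d/(2s+d)}$. The second group reaches linear or nearly linear cost by exploiting the form of the kernel, through stationarity \citep{yadav2021,greengard2022} or multiscale compression of the kernel matrix \citep[e.g.,][]{harbrecht2026}.

Our starting point belongs to the second group. \citet{doumeche2025} consider regression in a reproducing kernel Hilbert space (RKHS) $\HH\subseteq H^s(\Omega)$, with $s>d/2$. When the penalty can be applied quickly in the Fourier basis, they train a truncated estimator in $\OO(n\log n)$ time and memory. For the Sobolev penalty, their Proposition~3.1 gives an oracle inequality and the minimax rate $n^{-2s/(2s+d)}$, assuming that $s$ is known and that the inputs have a bounded density.

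\paragraph{Contributions.}
We show that the inclusion $\HH\subseteq H^s(\Omega)$ is by itself enough for linear-time training (Theorem~\ref{thm:main}). The kernel need not be stationary or have extra smoothness away from the diagonal, and the input distribution is arbitrary. Our estimator tracks the exact, untruncated kernel estimator and satisfies its oracle inequality with leading constant $1+o(1)$. It therefore keeps the faster rates available when the kernel or the design has a small effective dimension. To our knowledge, no linear-time algorithm was known in this generality.

The number of kernel evaluations drops from about $n^{1+d/(2s+d)}$ for Nystr\"om methods to about $n^{2d/(2s+d)}$, which is fewer than one per observation. No algorithm with a comparable guarantee has a smaller exponent (Proposition~\ref{prop:lower}). We also obtain linear-time grid search and adaptation to unknown smoothness (Propositions~\ref{prop:grid} and~\ref{prop:adapt}).

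The method has two stages. The first replaces the data by a small weighted sample, without looking at the kernel. The second solves the reduced problem without forming its kernel matrix, which may still have far more than $n$ entries.

\section{Common setting}

\subsection{Nonparametric regression with a general kernel}

\paragraph{General assumptions.}
We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ and are given a real positive semi-definite kernel $K$ with RKHS $\HH$. We assume the following.
\begin{itemize}
\item[(i)] $X$ has an arbitrary distribution $\PP_X$ on a bounded domain, rescaled so that $\Omega\subseteq(0,1)^d$.
\item[(ii)] $Y=f^\star(X)+\varepsilon$, with $\E(\varepsilon\mid X)=0$ and $\E(\varepsilon^2\mid X)\le\sigma^2$.
\item[(iii)] $f^\star$ is bounded. It need not belong to $\HH$.
\item[(iv)] For a known $s>d/2$ and some $a_0>0$, one has $\HH\subseteq H^s(\Omega)$ and $\|f\|_{H^s(\Omega)}\le a_0\|f\|_\HH$ on $\HH$.
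\end{itemize}
Here $H^s(\Omega)$ consists of the restrictions of the continuous functions in $H^s(\mathbb R^d)$, with the quotient norm. This is the usual space when $\Omega$ is Lipschitz. We identify each of its elements with its extension of minimal norm. Assumption~(iv) implies that $K$ is bounded.

The positive constants $c,C$ depend only on $(d,s,a_0)$, and $n$ is larger than such a constant. In particular, $K$ and $\PP_X$ may vary with $n$. The notation $\tO$ hides powers of $\log n$. An event has \emph{overwhelming probability} if its complement has probability at most $Ce^{-c\log^2n}$. We set
\[
\gamma=\frac{d}{2s}<1,\qquad \delta=\frac1{\log n}.
\]

\paragraph{Kernel methods.}
The exact estimator is
\[
\hat f_\lambda=\arg\min_{f\in\HH}\ \frac1n\sum_{j=1}^n(f(X_j)-Y_j)^2+\lambda\|f\|_\HH^2 .
\]
Write $K_x=K(x,\cdot)$ and $\Sigma=\E(K_X\otimes K_X)$, and let $\NN(\lambda)=\tr(\Sigma(\Sigma+\lambda)^{-1})$ be the effective dimension. Our benchmark is the classical bias--variance bound \citep[see, e.g.,][for $f^\star\in\HH$]{mourtada2022}, with an added parametric term:
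\[
\EE(\lambda)=\inf_{f\in\HH}\Big\{\|f-f^\star\|_{\LP}^2+\lambda\|f\|_\HH^2\Big\}+\frac{\sigma^2\NN(\lambda)}{n}+\frac{\sigma^2+\|f^\star\|_\infty^2}{n}.
\]
Throughout, $\log^7(n)/n\le\lambda\le1$. Such a $\lambda$ is called \emph{admissible} if
\[
\NN(\lambda)\le n\lambda\log n .
\]
Admissibility costs almost nothing when $f^\star\in\HH$ and $\|f^\star\|_\HH/\sigma$ is bounded. Indeed, replacing any $\lambda_0\in(0,1]$ by $\max\{\lambda_0,\NN(\lambda_0)/(n\log n),\log^7(n)/n\}$, capped at $1$, makes it admissible. This increases $\lambda_0\|f^\star\|_\HH^2+\sigma^2\NN(\lambda_0)/n$ by at most a factor $1+\delta\|f^\star\|_\HH^2/\sigma^2$ and an additive term $\|f^\star\|_\HH^2\log^7(n)/n$.

\paragraph{Cost model.}
We work in exact real arithmetic. Elementary functions, integer parts, comparisons, array accesses, random draws and evaluations of $K$ have unit cost. We also count evaluations of $K$ separately. All cost bounds hold for every dataset and every outcome of the random draws.

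\subsection{A summary of the data}
\label{sec:summary}

\paragraph{Adaptive partition.}
Let $\mu$ be a probability measure on $[0,1)^d$, let $0<\eta\le1$, and write $h_Q$ for the side of a half-open dyadic cube $Q$. Starting from $[0,1)^d$, split each cube into its $2^d$ children as long as $\mu(Q)h_Q^{2s-d}>\eta$. The resulting cells form a partition $\QQ(\mu,\eta)$.

Let $r=\lceil s\rceil$. Given a dyadic partition, let $\mathcal V$ be the space of piecewise polynomials of degree at most $r-1$ in each variable. Let $\II f\in\mathcal V$ interpolate $f$, in each cell, on a rescaled copy of a fixed tensor grid of $r^d$ interior points. The next result goes back to \citet{birman1967}; a short proof is included in the appendix.

\begin{prop}[Piecewise polynomial approximation]
\label{prop:approx}
One has $|\QQ(\mu,\eta)|\le C\eta^{-\gamma}$. For every finite dyadic partition $\QQ$ and every $f\in H^s(\Omega)$,
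\begin{equation}
\sum_{Q\in\QQ}h_Q^{d-2s}\sup_Q|f-\II f|^2\le C\|f\|_{H^s(\Omega)}^2 .
\label{eq:approx}
\end{equation}
Moreover, under Assumptions (i) and (iv), $\NN(\lambda)\le C\lambda^{-\gamma}$.
\end{prop}

From now on,
\[
\eta=\delta^4\lambda,\qquad n_0=\lceil\delta^{-2}/\eta\rceil,\qquad \QQ=\QQ(\PP_{n_0},\eta),
\]
where $\PP_k$ is the empirical measure of $X_1,\dots,X_k$. Note that $\eta\ge1/n$ and $n_0\le\lceil n/\log n\rceil$.

\paragraph{Unbiased thinning.}
We store the first $n_0$ observations to build $\QQ$. All $n$ inputs are then inserted in turn into their cells, each with weight $1/n$. Let $R=(2r-1)^d$. Whenever a cell holds $R+1$ atoms $z_i$, with weight vector $w$, choose $v\neq0$ such that $\sum_iv_ip(z_i)=0$ for all polynomials $p$ of degree at most $2r-2$ in each variable. The entries of $v$ sum to zero, so there are largest numbers $b_+,b_->0$ such that $w+b_+v\ge0$ and $w-b_-v\ge0$. Replace $w$ by $w+b_+v$ with probability $b_-/(b_++b_-)$ and by $w-b_-v$ otherwise, and delete the atoms of weight zero.

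This is Carath\'eodory's reduction, used for least squares by \citet{maalouf2019}, and randomized as in the cube method of \citet{deville2004}. Each step preserves the weights in expectation. The final probability measure $\nu=\sum_{i=1}^N\nu_i\delta_{z_i}$ thus has three properties.
\begin{itemize}
\item[(T1)] Each cell contains at most $R$ atoms, and $N\le n$.
\item[(T2)] On each cell, $\nu$ and $\PP_n$ have the same moments up to degree $2r-2$ in each variable.
\item[(T3)] Given the inputs, the restrictions of $\nu$ to the cells are independent, and $\nu$ has mean $\PP_n$.
\end{itemize}
During the same pass, we accumulate in each cell the normal equations of a least-squares fit $\hat p\in\mathcal V$ to the data. The \emph{summary} is the weighted sample $(z_i,\nu_i,\hat p(z_i))_{i\le N}$.

For any function $f$, put $S_nf=(f(X_j)/\sqrt n)_{j\le n}$ and $S_\nu f=(\sqrt{\nu_i}f(z_i))_{i\le N}$. Adjoints and operator norms refer to the restrictions of these maps to $\HH$. Set
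\begin{gather*}
\mathbb Y=(Y_j/\sqrt n)_{j\le n},\qquad y=S_\nu\hat p,\qquad \Sigma_n=S_n^*S_n,\qquad \Sigma_\nu=S_\nu^*S_\nu,\\
G=\Sigma+\lambda,\qquad G_n=\Sigma_n+\lambda,\qquad G_\nu=\Sigma_\nu+\lambda,\qquad \NN_\nu(t)=\tr(\Sigma_\nu(\Sigma_\nu+t)^{-1}).
\end{gather*}

\begin{prop}[Accuracy of the summary]
\label{prop:summary}
The summary is computed in one pass, with $\OO(n)$ operations, $\OO(n/\log n)$ memory and no evaluation of $K$. One has $y=J\mathbb Y$ for a matrix $J$ that does not depend on the responses and satisfies $\|J\|\le1$. Under Assumptions (i) and (iv), with overwhelming probability:
\begin{itemize}
\item[(a)] $\|JS_n-S_\nu\|+\|J^*S_\nu-S_n\|\le C\sqrt\eta$, and $\|f-\II f\|_{\LP}^2\le C\eta\|f\|_\HH^2$ for all $f\in\HH$;
\item[(b)] $(1-\delta)G\preceq G_n\preceq(1+\delta)G$ and $\frac12G\preceq G_\nu\preceq2G$;
\item[(c)] $\NN_\nu(\lambda)\le C(\NN(\lambda)+\log^2n)$.
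\end{itemize}
\end{prop}

Part (c) is the reason for randomizing the reduction. The size $N$ may be much larger than $\NN(\lambda)$, so the operator inequalities in (b) alone would not control the effective dimension.

\subsection{Fast optimization}
\label{sec:optim}

\paragraph{Reduced problem.}
The kernel matrix of the summary is $A=S_\nu S_\nu^*=(\sqrt{\nu_i\nu_j}K(z_i,z_j))_{i,j}$, and $\tr A\le C$. Set
\[
m=\min\{N,\lceil n\lambda\log^6n\rceil\},\qquad M=\lceil m\log^2n\rceil .
\]
A \emph{sampling matrix} $U\in\mathbb R^{N\times M}$ has at most one nonzero entry per column. We write $V=U^\top S_\nu$ and $W=VV^*=U^\top AU$, and call $U$ \emph{$t$-accurate} if
\begin{equation}
\tfrac12(\Sigma_\nu+t)\preceq V^*V+t\preceq2(\Sigma_\nu+t).
\label{eq:accurate}
\end{equation}
Given an $\eta$-accurate $U$, the regularized Nystr\"om estimator is $V^*\alpha$, where
\begin{equation}
B\alpha=U^\top Ay,\qquad B=U^\top A^2U+\lambda(W+\eta).
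\label{eq:nystrom}
\end{equation}

\paragraph{Leverage scores.}
As in \citet{rudi2018}, we construct $U$ by halving $t$ repeatedly. A $t$-accurate matrix yields a $t/2$-accurate one if we sample according to the diagonal of
\begin{equation}
\Gamma=t^{-1}\big(A-AU(W+t)^{-1}U^\top A\big)=S_\nu(V^*V+t)^{-1}S_\nu^* .
\label{eq:gamma}
\end{equation}
Computing this diagonal directly takes $NM^2$ operations, which is too many. Approximating only the subtracted term is also ineffective, because the two terms nearly cancel. We instead split the indices into random blocks of size at most $m$, and bound $\Gamma_{ii}$ by the norm of row $i$ \emph{within its block}. These norms sum to $\OO(m)$ on average, and a few Gaussian vectors per block suffice to estimate them. Random probing of diagonals and of leverage scores is due to \citet{bekas2007} and \citet{spielman2011}; the blocks let us avoid any product with the whole of $A$.

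\paragraph{Matrix inversion.}
Each halving requires $\tO(N/M)$ linear systems in $W+t$. When $M$ is small, we invert this matrix. Otherwise, we run Chebyshev iteration, preconditioned by the randomized Gauss--Seidel method of \citet{leventhal2010}. This has the square-root complexity of accelerated coordinate descent \citep{lee2013} and treats all right-hand sides together. Finally, we solve (\ref{eq:nystrom}) with the preconditioner $(W+\eta)^2$, a variant of that of \citet{rudi2017}. Appendix~\ref{app:solver} specifies each step. We write $\|u\|_B^2=u^\top Bu$.

\begin{prop}[Sublinear solver]
\label{prop:solver}
Under Assumption (iv), given any summary, the procedure returns $U$ and $\tilde\alpha\in\mathbb R^M$ using $\OO(n^{1-c})$ operations and $\tO(n^{2d/(2s+d)})$ evaluations of $K$. The matrix $U$ does not depend on $y$. If $\NN_\nu(\eta)\le m$, then, on an event of overwhelming probability that does not depend on $y$, the matrix $U$ is $\eta$-accurate and $\|\tilde\alpha-\alpha\|_B\le\|y\|/n$.
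\end{prop}

The proof uses fast matrix multiplication in general. Ordinary multiplication suffices if $s>2d/3$, and also for every $s>d/2$ if $\lambda\ge n^{-2s/(2s+d)}$.

\paragraph{Conclusion.}
Our estimator is $\tilde f_\lambda=V^*\tilde\alpha$, a combination of at most $M$ functions $K_{z_i}$. To guard against unlucky draws, we return $\tilde f_\lambda=0$ if $\lambda\tilde\alpha^\top W\tilde\alpha>4\|y\|^2$.

\section{Kernel regression in Sobolev spaces}

\subsection{Linear-time kernel regression}

\begin{theorem}[Linear-time kernel regression]
\label{thm:main}
Under Assumptions (i)--(iv), let $\lambda$ be admissible. The estimator $\tilde f_\lambda$ is computed in one pass, with $\OO(n)$ operations, $\OO(n/\log n)$ memory and $\tO(n^{2d/(2s+d)})$ evaluations of $K$. It satisfies
\begin{align}
\E\|\tilde f_\lambda-\hat f_\lambda\|_{\LP}^2&\le\frac{C}{\log^2n}\,\EE(\lambda),\label{eq:close}\\
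\E\|\tilde f_\lambda-f^\star\|_{\LP}^2&\le\Big(1+\frac{C}{\log n}\Big)\EE(\lambda).\label{eq:oracle}
\end{align}
If $\Omega=(0,1)^d$, all these statements also hold for the piecewise polynomial $\II\tilde f_\lambda$, which can be evaluated at any point in $\OO(1)$ operations without calling $K$.

The value $\lambda=n^{-2s/(2s+d)}$ is always admissible. For this value and $f^\star\in\HH$,
\[
\E\|\tilde f_\lambda-f^\star\|_{\LP}^2\le C(\sigma^2+\|f^\star\|_\HH^2)\,n^{-2s/(2s+d)} .
\]
\end{theorem}

The truncated Sobolev kernel of \citet[Proposition~3.1]{doumeche2025} satisfies (iv) uniformly in the cutoff. At $\lambda=n^{-2s/(2s+d)}$, inequality (\ref{eq:oracle}) replaces their factor of at least $8$ in front of the approximation error by $1+o(1)$, and their number of Fourier modes by $\NN(\lambda)$. Bounds of this kind are familiar for $\hat f_\lambda$. What is new is the cost at which they are attained, for every kernel satisfying (iv). Since $K$ is called so rarely, the time remains linear even if each call costs $n^b$ operations, for any $b<(2s-d)/(2s+d)$.

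\paragraph{Physics-informed example.}
Let $\mathcal D:H^s(\Omega)\to L^2(\Omega)$ be a bounded linear operator, for instance a differential operator with variable coefficients, and let $\mu\ge0$. The physics-informed estimator \citep{doumeche2024} corresponds to
\[
\|f\|_\HH^2=\|f\|_{H^s(\Omega)}^2+\frac\mu\lambda\|\mathcal Df\|_{L^2(\Omega)}^2 .
\]
Assumption (iv) holds with $a_0=1$, so the constants of Theorem~\ref{thm:main} depend on neither $\mathcal D$ nor $\mu$. Such penalties can lower the effective dimension and improve the rate \citep{doumeche2026}, and (\ref{eq:oracle}) retains this gain. The values of this kernel must be supplied, however: the theorem bounds how many are needed, and does not compute them.

\subsection{Adaptive kernel regression}

\paragraph{Grid search.}
Both $\EE(\lambda)$ and admissibility depend on unknown quantities. Because the summary does not involve the kernel, a single pass can serve many pairs $(K,\lambda)$, among which we choose by validation.

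\begin{prop}[Linear-time grid search]
\label{prop:grid}
Let $\Omega=(0,1)^d$, and consider a list of at most $\lceil\log^2n\rceil$ kernels satisfying (iv) with the same $s$ and $a_0$. There is an estimator $\tilde f$, with the costs stated in Theorem~\ref{thm:main} and using no knowledge of $\PP_X$, $\sigma$ or $f^\star$, such that under (i)--(iii), if $\|f^\star\|_\infty\le\log n$,
\[
\E\|\tilde f-f^\star\|_{\LP}^2\le\Big(1+\frac C{\log n}\Big)\inf_{K,\lambda}\EE(\lambda)+C(1+\sigma^2)\frac{\log^{11}n}{n}.
\]
The infimum runs over the kernels of the list and their admissible parameters.
\end{prop}

\paragraph{Unknown smoothness.}
Let $j_n=\lceil\log_2(n)/(2s-d)\rceil$, and consider the kernels
\begin{equation}
K_u(x,x')=\sum_{j=0}^{j_n}2^{-j(2u-d)}\exp(-4^j\|x-x'\|^2),\qquad u=s+i\delta,\quad 0\le i<\lceil\log^2n\rceil .
\label{eq:list}
\end{equation}
Each value costs $\OO(\log n)$ operations, so the next result needs no kernel oracle.

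\begin{prop}[Adaptive Sobolev regression]
\label{prop:adapt}
Fix $s>d/2$. The estimator of Proposition~\ref{prop:grid}, run on $(0,1)^d$ with the list (\ref{eq:list}), takes $\OO(n)$ operations in total. Under (i) and (ii), for every fixed $s'\ge s$ and $f^\star\in H^{s'}(\Omega)$,
\[
\E\|\tilde f-f^\star\|_{\LP}^2=\OO\big(n^{-2s'/(2s'+d)}\big),
\]
uniformly over all $\PP_X$ and over bounded sets of $\sigma$ and $\|f^\star\|_{H^{s'}(\Omega)}$.
\end{prop}

This is the minimax rate of \citet[Propositions~3.1 and~3.2]{doumeche2025}. It is obtained here in linear time, without a density, and with only a lower bound on the smoothness.

\section{Number of kernel evaluations}

For unrestricted kernel matrices, \citet{fernandez2019} show that order $n\NN$ entries are needed to approximate the coefficient vector of kernel ridge regression to small relative error. Theorem~\ref{thm:main} avoids this barrier by using (iv) and asking only for statistical accuracy. A hidden clustering, as in their argument, shows that the remaining evaluations are essentially all needed. We consider algorithms whose output, like $\II\tilde f_\lambda$, is a function determined by the data, the queried kernel values and the random draws.

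\begin{prop}[Lower bound]
\label{prop:lower}
Let $X$ be uniform on $\Omega=(0,1)^d$, with independent standard Gaussian noise. There is a sequence $\lambda_n$ with the following property. For any such algorithm that evaluates $K$ at most $c\,n^{2d/(2s+d)}/\log^2n$ times, whatever its running time, there are a kernel satisfying (iv) and a function $f^\star$ with $\|f^\star\|_\HH\le C$ such that $\lambda_n$ is admissible and the output $\bar f$ obeys
\[
\E\|\bar f-f^\star\|_{\LP}^2\ge c\log^2(n)\,\EE(\lambda_n).
\]
\end{prop}

Thus the exponent $2d/(2s+d)$ cannot be lowered, even if the factor $1+C/\log n$ in (\ref{eq:oracle}) is relaxed to an arbitrary constant.

\section*{Conclusion}

A Sobolev embedding of the RKHS suffices to compute kernel ridge regression to statistical accuracy in linear time, for any design, with a number of kernel evaluations that is optimal up to logarithms. The results are asymptotic and assume exact arithmetic. We have not optimized the logarithmic factors or run experiments, and the constants grow at least exponentially with $d$. Additive kernels are covered only when their components have smoothness above $d/2$; rougher additive models would require a different summary.

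\begin{thebibliography}{99}
\small

\bibitem[Bekas et~al.(2007)]{bekas2007}
C.~Bekas, E.~Kokiopoulou, and Y.~Saad. An estimator for the diagonal of a matrix. \emph{Applied Numerical Mathematics}, 57:1214--1229, 2007.

\bibitem[Birman and Solomyak(1967)]{birman1967}
M.~Sh. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mathematics of the USSR-Sbornik}, 2:295--317, 1967.

\bibitem[Coppersmith(1997)]{coppersmith1997}
D.~Coppersmith. Rectangular matrix multiplication revisited. \emph{Journal of Complexity}, 13:42--49, 1997.

\bibitem[Coppersmith and Winograd(1990)]{cw1990}
D.~Coppersmith and S.~Winograd. Matrix multiplication via arithmetic progressions. \emph{Journal of Symbolic Computation}, 9:251--280, 1990.

\bibitem[Deville and Till\'e(2004)]{deville2004}
J.-C. Deville and Y.~Till\'e. Efficient balanced sampling: The cube method. \emph{Biometrika}, 91:893--912, 2004.

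\bibitem[Doum\`eche(2026)]{doumeche2026}
N.~Doum\`eche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.

\bibitem[Doum\`eche et~al.(2024)]{doumeche2024}
N.~Doum\`eche, F.~Bach, G.~Biau, and C.~Boyer. Physics-informed kernel learning. arXiv:2409.13786, 2024.

\bibitem[Doum\`eche et~al.(2025)]{doumeche2025}
N.~Doum\`eche, F.~Bach, G.~Biau, and C.~Boyer. Fast kernel methods: Sobolev, physics-informed, and additive models. arXiv:2509.02649, 2025.

\bibitem[Dupont and Scott(1980)]{dupont1980}
T.~Dupont and R.~Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Mathematics of Computation}, 34:441--463, 1980.

\bibitem[El~Alaoui and Mahoney(2015)]{alaoui2015}
A.~El~Alaoui and M.~W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. In \emph{NeurIPS}, 2015.

\bibitem[Fern\'andez et~al.(2019)]{fernandez2019}
M.~Fern\'andez, D.~P. Woodruff, and T.~Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. In \emph{ICML}, 2019.

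\bibitem[Greengard et~al.(2022)]{greengard2022}
P.~Greengard, M.~Rachh, and A.~Barnett. Equispaced Fourier representations for efficient Gaussian process regression from a billion data points. arXiv:2210.10210, 2022.

\bibitem[Harbrecht and Rosi(2026)]{harbrecht2026}
H.~Harbrecht and L.~A. Rosi. Optimal compression of kernel matrices by interpolets with application to high-dimensional approximation. arXiv:2608.22560, 2026.

\bibitem[Lee and Sidford(2013)]{lee2013}
Y.~T. Lee and A.~Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. In \emph{FOCS}, 2013.

\bibitem[Leventhal and Lewis(2010)]{leventhal2010}
D.~Leventhal and A.~S. Lewis. Randomized methods for linear constraints: Convergence rates and conditioning. \emph{Mathematics of Operations Research}, 35:641--654, 2010.

\bibitem[Maalouf et~al.(2019)]{maalouf2019}
A.~Maalouf, I.~Jubran, and D.~Feldman. Fast and accurate least-mean-squares solvers. In \emph{NeurIPS}, 2019.

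\bibitem[Mourtada and Rosasco(2022)]{mourtada2022}
J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. \emph{Comptes Rendus. Math\'ematique}, 360:1055--1063, 2022.

\bibitem[Musco and Musco(2017)]{musco2017}
C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method. In \emph{NeurIPS}, 2017.

\bibitem[Rudi et~al.(2017)]{rudi2017}
A.~Rudi, L.~Carratino, and L.~Rosasco. FALKON: An optimal large scale kernel method. In \emph{NeurIPS}, 2017.

\bibitem[Rudi et~al.(2018)]{rudi2018}
A.~Rudi, D.~Calandriello, L.~Carratino, and L.~Rosasco. On fast leverage score sampling and optimal learning. In \emph{NeurIPS}, 2018.

\bibitem[Spielman and Srivastava(2011)]{spielman2011}
D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM Journal on Computing}, 40:1913--1926, 2011.

\bibitem[Strassen(1969)]{strassen1969}
V.~Strassen. Gaussian elimination is not optimal. \emph{Numerische Mathematik}, 13:354--356, 1969.

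\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Yadav et~al.(2021)]{yadav2021}
M.~Yadav, D.~Sheldon, and C.~Musco. Faster kernel interpolation for Gaussian processes. In \emph{AISTATS}, 2021.

\end{thebibliography}

\appendix

\section{Proofs}

We use two standard concentration bounds. If $T$ is a sum of independent variables in $[0,b]$ and $u>0$, then Markov's inequality applied to $e^{\pm T/b}$ gives
\begin{equation}
\PP(T>2\E T+u)\le e^{-u/b},\qquad \PP(\E T>2T+u)\le e^{-u/(2b)} .
\label{eq:chernoff}
\end{equation}
If $\xi_j$ are independent positive semi-definite $D\times D$ matrices with $\|\xi_j\|\le b$ and $\sum_j\E\xi_j\preceq I$, then the matrix Bernstein inequality \citep[Theorem~1.4]{tropp2012} gives, for $0<u\le1$,
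\begin{equation}
\PP\Big(\Big\|\sum_j(\xi_j-\E\xi_j)\Big\|>u\Big)\le2D\,e^{-u^2/(3b)} .
\label{eq:bernstein}
\end{equation}
An intersection of $n^{\OO(1)}$ events of overwhelming probability has overwhelming probability. We write $\|\cdot\|_F$ for the Hilbert--Schmidt norm.

\subsection{Proof of Proposition~\ref{prop:approx}}

At most $\min\{2^{jd},2^{-j(2s-d)}/\eta\}$ cubes of side $2^{-j}$ are split. The two terms agree when $2^{2sj}=1/\eta$, so the sum over $j$ is at most $C\eta^{-\gamma}$. Each split adds $2^d-1$ cells, which proves the first claim.

Let $|\cdot|_{H^s(Q)}$ be the top-order seminorm, of Slobodeckij type if $s$ is not an integer. On the unit cube, the Bramble--Hilbert lemma states that $\inf_p\|f-p\|_{H^s}\le C|f|_{H^s}$, where $p$ ranges over polynomials of total degree less than $r$ \citep[including the fractional case]{dupont1980}. Interpolation reproduces these polynomials and is bounded in the supremum norm. Sobolev embedding and scaling therefore give
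\[
\sup_Q|f-\II f|^2\le Ch_Q^{2s-d}|f|_{H^s(Q)}^2 .
\]
The squared seminorms of disjoint cubes sum to at most $|f|^2_{H^s((0,1)^d)}$, which proves (\ref{eq:approx}). In particular, for every measure $\mu$ and every $f\in\HH$,
\begin{equation}
\|f-\II f\|_{L^2(\mu)}^2\le C\max_{Q\in\QQ}\big(\mu(Q)h_Q^{2s-d}\big)\|f\|_\HH^2 .
\label{eq:approxmu}
\end{equation}
Apply this with $\mu=\PP_X$ and $\QQ(\PP_X,\eta)$, for arbitrary $\eta\le1$. Then $\langle f,\Sigma f\rangle\le C\eta\|f\|_\HH^2$ on the null space of $\II$, whose codimension is at most $C\eta^{-\gamma}$. By the min--max principle, the $k$-th eigenvalue of $\Sigma$ is at most $Ck^{-1/\gamma}$. Hence $\NN(\lambda)\le\sum_{k\ge1}\min\{1,Ck^{-1/\gamma}/\lambda\}\le C\lambda^{-\gamma}$.

\subsection{Proof of Proposition~\ref{prop:summary}}

\paragraph{Complexity.}
A cube with $h_Q^{2s-d}\le\eta$ is never split. The tree thus has depth $\OO(\log n)$ and is built in $\OO(n_0\log n+|\QQ|)=\OO(n)$ operations. Let $g=\lfloor(1-\gamma)\log_2(n)/(2d)\rfloor$. To each internal node whose depth is a multiple of $g$, attach a table indexed by its $2^{gd}$ dyadic subcubes $g$ levels below. Each entry points to the deepest node containing that subcube. These tables take $\tO(n^{\gamma+(1-\gamma)/2})$ time and memory. They locate the cell of any point with $\OO(1)$ integer parts and look-ups. Updating the atoms and the normal equations of that cell is linear algebra of constant size. Apart from the tree, its tables and $\OO(1)$ numbers per cell, only the first $n_0$ observations are stored.

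\paragraph{Approximation term.}
By (T2), $\|S_\nu p\|=\|S_np\|$ for $p\in\mathcal V$. We may therefore define a partial isometry by $JS_np=S_\nu p$ on $S_n\mathcal V$, and $J=0$ on its orthogonal complement. Then $J^*S_\nu p=S_np$. Since $S_n\hat p$ is the projection of $\mathbb Y$ on $S_n\mathcal V$, we have $y=J\mathbb Y$.

There are $n^{\OO(1)}$ dyadic cubes up to the maximal depth. By (\ref{eq:chernoff}) and $n_0\eta\ge\log^2n$, with overwhelming probability they all satisfy
\[
\PP_X(Q)\le2\PP_{n_0}(Q)+\eta,\qquad \PP_n(Q)\le2\PP_X(Q)+\eta .
\]
Every cell then has $\PP_X(Q)h_Q^{2s-d}\le3\eta$ and $\nu(Q)h_Q^{2s-d}=\PP_n(Q)h_Q^{2s-d}\le7\eta$. Both $JS_n-S_\nu$ and $J^*S_\nu-S_n$ vanish on $\mathcal V$. Their values at $f$ thus have norm at most $\|S_n(f-\II f)\|+\|S_\nu(f-\II f)\|$, and (a) follows from (\ref{eq:approxmu}).

\paragraph{Covariance operators.}
Apply (\ref{eq:approx}) to a uniform partition with $h_Q^{2s-d}$ of order $n^{-2}$. The null space of its interpolation operator is a closed subspace $\HH_0\subseteq\HH$, of codimension $n^{\OO(1)}$, on which $\|f\|_\infty\le C\|f\|_\HH/n$. Hence $K_x$ is within $C/n$ of its projection $K_x'$ on $\HH_0^\perp$. The covariance operators $\Sigma',\Sigma_n'$ of $K'_x$ differ from $\Sigma,\Sigma_n$ by at most $C/n\le\delta\lambda/10$ in norm.

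Apply (\ref{eq:bernstein}) on $\HH_0^\perp$ to $\xi_j=n^{-1}w_j\otimes w_j$, where $w_j=(\Sigma'+\lambda)^{-1/2}K'_{X_j}$, with $b=C/(n\lambda)\le C\delta^7$ and $u=\delta/2$. With overwhelming probability, $\pm(\Sigma_n'-\Sigma')\preceq\frac\delta2(\Sigma'+\lambda)$, and so $\pm(\Sigma_n-\Sigma)\preceq\delta G$. Moreover, (a) implies $\big|\|S_\nu f\|-\|S_nf\|\big|\le C\delta^2\sqrt\lambda\|f\|_\HH$, which gives the second half of (b). The events used so far depend only on the inputs. On them, (a) and (b) hold for \emph{every} outcome of the thinning.

\paragraph{Effective dimension.}
Let $\ell(x)=\|G^{-1/2}K_x\|_\HH^2\le C/\lambda$, so that $\int\ell\,d\PP_X=\NN(\lambda)$. By (\ref{eq:chernoff}), $\int\ell\,d\PP_n\le2\NN(\lambda)+1$ with overwhelming probability. Fix inputs for which this and the preceding events hold. By (T3), the variables
\[
T_Q=\int_Q\ell\,d\nu=\tr\Big(G^{-1/2}\int_QK_x\otimes K_x\,d\nu(x)\;G^{-1/2}\Big)
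\]
are independent, and their sum has mean $\int\ell\,d\PP_n$. The operator under the trace has rank at most $R$ by (T1), and norm at most $2$ by (b). Thus $0\le T_Q\le2R$, and (\ref{eq:chernoff}) gives $\int\ell\,d\nu\le2\int\ell\,d\PP_n+\log^2n$ with overwhelming probability. Finally, $G_\nu^{-1}\preceq2G^{-1}$ implies $\NN_\nu(\lambda)\le2\int\ell\,d\nu$, which proves (c).

\subsection{Proof of Proposition~\ref{prop:solver}}
\label{app:solver}

All iteration counts below are fixed in advance, so the costs do not depend on whether the random steps succeed. For the accuracy statements, we assume $\NN_\nu(\eta)\le m$.

\paragraph{Sizes.}
We have $N\le R|\QQ|=\tO(\lambda^{-\gamma})$, $M=\tO(N)$ and $M=\tO(n\lambda)$. The last bound gives $\lambda^{-1}=\tO(n/M)$. Consequently,
\begin{equation}
N+|\QQ|=\tO\big((n/M)^\gamma\big),\qquad M=\tO\big(n^{d/(2s+d)}\big),\qquad (N+|\QQ|)M=\tO\big(n^{2d/(2s+d)}\big).
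\label{eq:sizes}
\end{equation}
Indeed, the first bound implies $M^{1+\gamma}=\tO(n^\gamma)$, which is the second. The third follows from $n^\gamma M^{1-\gamma}=\tO(n^{2\gamma/(1+\gamma)})$.

\paragraph{Matrix inversion.}
Let $U$ be $t$-accurate, with $t\ge\eta$. We claim that, with overwhelming probability, one can construct a symmetric linear map $Z$ such that
\begin{equation}
\big\|(W+t)^{1/2}Z(W+t)^{1/2}-I\big\|\le n^{-3},
\label{eq:Z}
\end{equation}
and apply it to $k=\tO(N/M)$ vectors in $\OO(n^{1-c})$ operations. We use two facts. A positive definite $q\times q$ matrix can be inverted in $\OO(q^{2.38})$ operations \citep{strassen1969,cw1990}. For any fixed $\epsilon>0$, a $q\times q$ matrix can be multiplied by a $q\times\lceil q^{0.29}\rceil$ matrix in $\OO(q^{2+\epsilon})$ operations \citep{coppersmith1997}.

If $M\le n^{0.4}$, take $Z=(W+t)^{-1}$. The cost is $\OO(n^{0.96})+\tO(NM)$, as required.

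Otherwise, let $t_1=t+2\tr(A)/M$ and $W_1=W+t_1$. By (\ref{eq:accurate}), $V^*V\preceq2\Sigma_\nu+t$. Taking the trace over the range of $V^*$, of dimension at most $M$, gives $\tr W\le Mt_1$. Hence $W_1/\tr W_1\succeq I/(2M)$. Draw $q=\lceil M\log^2n\rceil$ independent indices $i_1,\dots,i_q$, with probabilities proportional to the diagonal of $W_1$. For $b\in\mathbb R^M$, define $Fb=\sum_l\beta_le_{i_l}$, where $\beta$ solves the triangular system
\begin{equation}
\sum_{l'\le l}(W_1)_{i_li_{l'}}\beta_{l'}=b_{i_l},\qquad 1\le l\le q .
\label{eq:triangular}
\end{equation}
This is the result of $q$ Gauss--Seidel steps on $W_1x=b$, started at zero. Step $l$ multiplies the error $W_1^{1/2}(W_1^{-1}b-x)$ by $I-P_l$, where $P_l$ is the orthogonal projection on the line spanned by $W_1^{1/2}e_{i_l}$. Therefore
\[
E:=I-W_1^{1/2}FW_1^{1/2}=(I-P_q)\cdots(I-P_1).
\]
As $\E P_l=W_1/\tr W_1$, we get $\E\|E\|_F^2\le M(1-1/(2M))^q$. So $\|E\|\le1/2$ with overwhelming probability. The matrix $\Theta=F^\top W_1F$ satisfies $W_1^{1/2}\Theta W_1^{1/2}=(I-E)^\top(I-E)$, and the spectrum of $\Theta(W+t)$ then lies in $[t/(4t_1),9/4]$.

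Chebyshev iteration applies a polynomial $p$ of degree $\OO(\sqrt{t_1/t}\log n)$ with $|1-xp(x)|\le n^{-3}$ on this interval. The map $Z=p(\Theta(W+t))\Theta$ is symmetric and satisfies (\ref{eq:Z}). Since $t_1/t\le1+C/(M\eta)$ and $M\lambda=\tO(\lambda^{1-\gamma})=\tO(1)$, the degree is $\tO((M\lambda)^{-1/2})$.

Multiplying a $q\times q$ matrix by $k$ vectors costs $\OO(q^{2+\epsilon}(1+kq^{-0.29}))$. The same bound holds for solving (\ref{eq:triangular}), or its transpose, with $k$ right-hand sides. Indeed, the system splits into two triangular systems of half the size and one matrix product, and the top level of this recursion dominates because $2-0.29>1$. Using $M/\lambda=\tO(n)$, the total cost is
\begin{equation}
\tO\Big((M\lambda)^{-1/2}M^{2+\epsilon}\big(1+NM^{-1.29}\big)\Big)=\tO\Big(n^{1/2+\epsilon}\big(M+NM^{-0.29}\big)\Big).
\label{eq:cost}
\end{equation}
By (\ref{eq:sizes}) and $M>n^{0.4}$, we have $NM^{-0.29}=\tO(nM^{-1.29})=\tO(n^{0.484})$. Since also $d/(2s+d)<1/2$, a small enough $\epsilon$ proves the claim.

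With ordinary multiplication, the two methods cost $\tO(M^3+NM)$ and $\tO(\sqrt nN)$. If $\gamma<3/4$, switch between them at $M=n^b$, where $b<1/3$ and $(1-b)\gamma<1/2$. If $\lambda\ge n^{-2s/(2s+d)}$, then $N=\tO(n^{d/(2s+d)})$ and the second method is always sublinear. This justifies the remark following the proposition.

\paragraph{Leverage scores.}
Let $U$ be $t$-accurate, with $t\ge\eta$, and put $\Pi_t=A(A+t)^{-1}=S_\nu(\Sigma_\nu+t)^{-1}S_\nu^*$. By (\ref{eq:accurate}) and (\ref{eq:gamma}), $\frac12\Pi_t\preceq\Gamma\preceq2\Pi_t$. As $\tr\Pi_t=\NN_\nu(t)\le m$,
\begin{equation}
\|\Gamma\|\le2,\qquad \tr\Gamma\le2m,\qquad \|\Gamma\|_F^2\le4m .
\label{eq:gammabounds}
\end{equation}
Cut a uniform random permutation of $\{1,\dots,N\}$ into $\lceil N/m\rceil$ blocks of size at most $m$. Two distinct indices share a block with probability at most $m/N$. Let $\rho_i$ be the Euclidean norm of row $i$ of $\Gamma$, restricted to the block of $i$. Then $\rho_i\ge\Gamma_{ii}$. By the Jensen and Cauchy--Schwarz inequalities,
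\[
\E\sum_i\rho_i\le\tr\Gamma+\sum_i\Big(\frac mN\sum_{j\ne i}\Gamma_{ij}^2\Big)^{1/2}\le2m+\sqrt m\,\|\Gamma\|_F\le4m .
\]
Thus $\sum_i\rho_i\le8m$ with probability at least $1/2$.

Let $\tilde\Gamma=t^{-1}(A-AUZU^\top A)$. Since $AU(W+t)^{-1}U^\top A\preceq A$, (\ref{eq:Z}) gives $\|\tilde\Gamma-\Gamma\|\le n^{-3}\|A\|/t\le1/n$. The corresponding row norms $\tilde\rho_i$ of $\tilde\Gamma$ therefore satisfy $|\tilde\rho_i-\rho_i|\le1/n$. For each block, draw $\lceil\log^2n\rceil$ standard Gaussian vectors $g$ supported on it. For $i$ in the block, let $\hat\rho_i^2$ be the average of $(\tilde\Gamma g)_i^2$ over these vectors. Each $(\tilde\Gamma g)_i$ is centered Gaussian with variance $\tilde\rho_i^2$. By the chi-square tail bounds, $\tilde\rho_i/2\le\hat\rho_i\le2\tilde\rho_i$ for all $i$ with overwhelming probability. The scores $\tau_i=2\hat\rho_i+1/n$ then obey $\rho_i\le\tau_i\le4\rho_i+5/n$.

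Repeat this for $\lceil\log^2n\rceil$ independent permutations, and keep the scores with the smallest sum. Since $\Pi_{t/2}\preceq2\Pi_t$ and $N\le n$, with overwhelming probability
\begin{equation}
\tau_i\ge\tfrac14(\Pi_{t/2})_{ii}\ \text{ for all }i,\qquad \sum_i\tau_i\le37m .
\label{eq:scores}
\end{equation}
For one vector $g$, the required entries of $\tilde\Gamma g$ involve one diagonal block of $A$, the rows of $AU$ in that block, and one product with $Z$. Altogether, including the formation of $W$, we use $\tO(NM)$ operations and kernel evaluations, and apply $Z$ to a batch of $\tO(N/M)$ vectors.

\paragraph{Sampling.}
Let $p_i=\tau_i/\sum_j\tau_j$. Draw the $M$ columns of a new sampling matrix independently, each equal to $e_i/\sqrt{Mp_i}$ with probability $p_i$. The new $V^*V$ has mean $\Sigma_\nu$. Conjugated by $(\Sigma_\nu+t/2)^{-1/2}$, it is a sum of $M$ independent positive operators on the range of $S_\nu^*$. By (\ref{eq:scores}), each has norm at most
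\[
\max_i\frac{(\Pi_{t/2})_{ii}}{Mp_i}\le\frac{148m}{M}\le148\delta^2 .
\]
By (\ref{eq:bernstein}) with $u=1/2$, the new matrix is $t/2$-accurate with overwhelming probability.

We start from $t=2^j\eta$, where $j\ge0$ is the least integer such that $t\ge\tr A$. The zero matrix is then $t$-accurate. After $j=\OO(\log n)$ halvings, we obtain an $\eta$-accurate $U$.

\paragraph{Final system.}
By (\ref{eq:accurate}), the matrix $U^\top A^2U+\eta W=V(\Sigma_\nu+\eta)V^*$ lies between $\frac12$ and $2$ times $W^2+\eta W$. Moreover, $\frac34(W+\eta)^2\preceq W^2+\eta W+\eta^2\preceq(W+\eta)^2$. Since $\lambda=\delta^{-4}\eta$,
\[
\tfrac38(W+\eta)^2\preceq B\preceq2\delta^{-4}(W+\eta)^2 .
\]
Take $Z$ as in (\ref{eq:Z}) with $t=\eta$. The condition number of $W+\eta$ is at most $Cn$, so $\|(W+\eta)Z-I\|\le1/2$. The spectrum of $ZBZ$ thus lies in $[3/32,9\delta^{-4}/2]$. After $\tO(1)$ Chebyshev steps on $ZBZx=ZU^\top Ay$, the vector $\tilde\alpha=Zx$ satisfies $\|\tilde\alpha-\alpha\|_B\le\|\alpha\|_B/n$. Finally, $\|\alpha\|_B^2=\langle AU\alpha,y\rangle\le\|\alpha\|_B\|y\|$, so that
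\begin{equation}
\|\alpha\|_B\le\|y\| .
\label{eq:alpha}
\end{equation}
The whole procedure uses $\tO(NM)$ kernel evaluations and other operations, plus $\tO(1)$ batches of products with $Z$. The bounds (\ref{eq:sizes}) and the claim conclude the proof.

\subsection{Proof of Theorem~\ref{thm:main}}

The costs follow from Propositions~\ref{prop:summary} and~\ref{prop:solver}. Let $\mathcal F$ be generated by the inputs and the random draws of the algorithm. Write $\mathbb Y=S_nf^\star+e$. Given $\mathcal F$, the vector $e$ is centered with covariance at most $\sigma^2I/n$. In particular, $\E(\|\mathbb Y\|^2\mid\mathcal F)\le n\EE(\lambda)$.

\paragraph{Exceptional event.}
On the event of Proposition~\ref{prop:summary}, admissibility gives
\[
\NN_\nu(\eta)\le\min\{N,\delta^{-4}\NN_\nu(\lambda)\}\le\min\{N,Cn\lambda\log^5n\}\le m .
\]
Both propositions therefore hold on an event $\mathcal G\in\mathcal F$ of overwhelming probability. On every outcome, $\lambda\|\hat f_\lambda\|_\HH^2\le\|\mathbb Y\|^2$ and $\lambda\|\tilde f_\lambda\|_\HH^2\le4\|\mathbb Y\|^2$. So the squared supremum norms of $\hat f_\lambda$, $\tilde f_\lambda$ and $\II\tilde f_\lambda$ are at most $Cn\|\mathbb Y\|^2$. The complement of $\mathcal G$ thus contributes at most $Cn^2\PP(\mathcal G^c)\EE(\lambda)\le\EE(\lambda)/n$ to each expectation in the theorem. From now on we work on $\mathcal G$, and write $\E_{\mathcal G}(\cdot)=\E(\cdot\,\mathbf 1_{\mathcal G})$.

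\paragraph{Optimization error.}
By (\ref{eq:alpha}), $\lambda\tilde\alpha^\top W\tilde\alpha\le\|\tilde\alpha\|_B^2\le4\|y\|^2$, so $\tilde f_\lambda=V^*\tilde\alpha$. Since $VG_\nu V^*\preceq B$ and $G\preceq2G_\nu$,
\begin{equation}
\E_{\mathcal G}\|G^{1/2}(\tilde f_\lambda-V^*\alpha)\|_\HH^2\le2\EE(\lambda)/n .
\label{eq:opt}
\end{equation}
Let $P=V^*(W+\eta)^{-1}V$ and $\tilde A=S_\nu PS_\nu^*$. Then $0\preceq P\preceq I$, and $0\preceq A-\tilde A\preceq2\eta I$ by (\ref{eq:gamma}) and (\ref{eq:gammabounds}). The identity $B(W+\eta)^{-1}U^\top A=U^\top A(\tilde A+\lambda)$ shows that $V^*\alpha=\Lambda\mathbb Y$, where we set
\[
\Lambda=PS_\nu^*(\tilde A+\lambda)^{-1}J,\qquad \Lambda_\nu=G_\nu^{-1}S_\nu^*J=S_\nu^*(A+\lambda)^{-1}J,\qquad \Lambda_n=G_n^{-1}S_n^* .
\]
These three maps are $\mathcal F$-measurable, and $\hat f_\lambda=\Lambda_n\mathbb Y$.

\paragraph{Comparison of the linear maps.}
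For $u\in\mathbb R^n$, let $[u]^2=\min_{f\in\HH}\{\|u-S_nf\|^2+\lambda\|f\|_\HH^2\}\le\|u\|^2$. We claim that
\begin{equation}
\|G^{1/2}(\Lambda-\Lambda_n)u\|_\HH\le C\delta^2[u].
\label{eq:maps}
\end{equation}
Put $g=\Lambda_nu$ and $v=u-S_ng$. Then $S_n^*v=\lambda g$ and $\|v\|^2+\lambda\|g\|_\HH^2=[u]^2$. Hence
\[
G_\nu(\Lambda_\nu u-g)=S_\nu^*(JS_n-S_\nu)g+(S_\nu^*J-S_n^*)v .
\]
Using $\|G_\nu^{-1/2}S_\nu^*\|\le1$, $\|G_\nu^{-1/2}\|\le\lambda^{-1/2}$ and Proposition~\ref{prop:summary}(a), we obtain
\[
\|G_\nu^{1/2}(\Lambda_\nu-\Lambda_n)u\|_\HH\le C\sqrt\eta\,\|g\|_\HH+C\sqrt{\eta/\lambda}\,\|v\|\le C\delta^2[u].
\]
Next, let $a=(A+\lambda)^{-1}Ju$ and $\tilde a=(\tilde A+\lambda)^{-1}Ju$. The vector $\lambda a$ is the residual of the ridge regression of $Ju$ on $S_\nu$. Comparing that regression with the candidate $g$ gives
\[
\lambda^2\|a\|^2\le\|Ju-S_\nu g\|^2+\lambda\|g\|_\HH^2\le C[u]^2 .
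\]
Since $\tilde a-a=(\tilde A+\lambda)^{-1}(A-\tilde A)a$, also $\lambda\|\tilde a\|\le C[u]$. Now
\[
(\Lambda-\Lambda_\nu)u=-(I-P)S_\nu^*\tilde a+G_\nu^{-1}S_\nu^*(A-\tilde A)\tilde a .
\]
We have $(I-P)^2\preceq I-P$ and $S_\nu(I-P)S_\nu^*=A-\tilde A$. After multiplication by $G_\nu^{1/2}$, the first term thus has squared norm at most $(4\eta^2+2\eta\lambda)\|\tilde a\|^2$, and the second has norm at most $2\eta\|\tilde a\|$. Their sum has norm at most $C\sqrt{\eta\lambda}\|\tilde a\|\le C\delta^2[u]$. As $G\preceq2G_\nu$, this proves (\ref{eq:maps}).

\paragraph{Bias and variance terms.}
Recall that $\|f\|_{\LP}=\|\Sigma^{1/2}f\|_\HH\le\|G^{1/2}f\|_\HH$. Since $\E\big([S_nf^\star]^2\big)\le\EE(\lambda)$, (\ref{eq:maps}) yields
\[
\E_{\mathcal G}\|(\Lambda-\Lambda_n)S_nf^\star\|_{\LP}^2\le C\delta^4\EE(\lambda).
\]
Conditioning on $\mathcal F$ and using (\ref{eq:maps}) again,
\[
\E_{\mathcal G}\|(\Lambda-\Lambda_n)e\|_{\LP}^2\le\frac{\sigma^2}{n}\|\Sigma^{1/2}G^{-1/2}\|_F^2\;\E_{\mathcal G}\|G^{1/2}(\Lambda-\Lambda_n)\|^2\le C\delta^4\frac{\sigma^2\NN(\lambda)}n .
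\]
Together with (\ref{eq:opt}), these bounds prove (\ref{eq:close}).

\paragraph{Risk of the exact estimator.}
Let $f_\lambda$ attain the infimum in $\EE(\lambda)$, so that $\E((f^\star-f_\lambda)(X)K_X)=\lambda f_\lambda$. Then
\[
\hat f_\lambda=f_\lambda+G_n^{-1}\xi+G_n^{-1}S_n^*e,\qquad \xi=\frac1n\sum_{j=1}^n(f^\star-f_\lambda)(X_j)K_{X_j}-\lambda f_\lambda .
\]
Both $\xi$ and $S_n^*e$ are averages of independent centered vectors. Therefore
\[
\E\|G^{-1/2}\xi\|_\HH^2\le\frac{C}{n\lambda}\|f^\star-f_\lambda\|_{\LP}^2,\qquad \E\|G^{-1/2}S_n^*e\|_\HH^2\le\frac{\sigma^2\NN(\lambda)}n .
\]
On $\mathcal G$, one has $\|G^{1/2}G_n^{-1}G^{1/2}\|\le(1-\delta)^{-1}$. The term $G_n^{-1}S_n^*e$ is centered given $\mathcal F$, while the others are $\mathcal F$-measurable, so the corresponding cross term vanishes. Since $n\lambda\ge\delta^{-7}$,
\[
\E_{\mathcal G}\|\hat f_\lambda-f^\star\|_{\LP}^2\le(1+C\delta)\Big(\|f_\lambda-f^\star\|_{\LP}^2+\frac{\sigma^2\NN(\lambda)}n\Big).
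\]
Minkowski's inequality and (\ref{eq:close}) now give (\ref{eq:oracle}).

\paragraph{Piecewise polynomial output.}
If $\Omega=(0,1)^d$, the interpolation nodes lie in $\Omega$. Computing $\II\tilde f_\lambda$ takes $\OO(|\QQ|M)$ operations and kernel evaluations, which is within the budget by (\ref{eq:sizes}). The look-up tables then evaluate it in constant time.

By (\ref{eq:maps}), $\lambda\|\Lambda u\|_\HH^2\le C[u]^2$. Furthermore, $P^2\preceq P$ and $\tilde A\preceq A$ give
\[
\lambda\|\Lambda\|_F^2\le\lambda\tr\big(\tilde A(\tilde A+\lambda)^{-2}\big)\le\NN_\nu(\lambda)\le C(\NN(\lambda)+\delta^{-2}).
\]
Applying these two bounds to $S_nf^\star$ and $e$, respectively, and using (\ref{eq:opt}), we get $\lambda\E_{\mathcal G}\|\tilde f_\lambda\|_\HH^2\le C\delta^{-2}\EE(\lambda)$. Proposition~\ref{prop:summary}(a) then gives $\E_{\mathcal G}\|\II\tilde f_\lambda-\tilde f_\lambda\|_{\LP}^2\le C\delta^2\EE(\lambda)$. So (\ref{eq:close}) and (\ref{eq:oracle}) also hold for $\II\tilde f_\lambda$.

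\paragraph{Convergence rate.}
For $\lambda=n^{-2s/(2s+d)}$, Proposition~\ref{prop:approx} gives $\NN(\lambda)\le C\lambda^{-\gamma}=Cn\lambda$. Hence $\lambda$ is admissible. If $f^\star\in\HH$, then $\|f^\star\|_\infty\le C\|f^\star\|_\HH$ and $\EE(\lambda)\le C(\sigma^2+\|f^\star\|_\HH^2)\lambda$.

\subsection{Proof of Propositions~\ref{prop:grid} and~\ref{prop:adapt}}

\paragraph{Candidates.}
Reserve the last $n_2=\lceil\delta^4n\rceil$ observations for validation, and train on the first $n_1=n-n_2$. Use a geometric grid of ratio $1+\delta$ for $\lambda$, starting at $\log^7(n_1)/n_1$ and capped at $1$. This gives $T=\OO(\delta^{-4})$ pairs $(K,\lambda)$.

Compute the summary once, for the smallest $\lambda$. For each larger value, keep the same $\PP_{n_0}$. The partition is then obtained by pruning the finest tree. We thin the weighted atoms again within its cells, and add up the normal equations, written in the monomial basis. Properties (T1)--(T3) are preserved, and the probability bounds in Proposition~\ref{prop:summary} only need $n_0$ to be at least the prescribed value. The risk bounds of Theorem~\ref{thm:main} thus hold for every candidate $\II\tilde f_\lambda$ with admissible $\lambda$. Each candidate costs $\OO(n^{1-c})$ further operations.

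If $\lambda$ is admissible for $n$, let $\lambda'$ be the first grid point not below $\min\{1,(1+\delta)\lambda\}$. It is admissible for $n_1$, because $(1+\delta)n_1\log n_1\ge n\log n$ and $\NN(1)\le C$. Since $\lambda\le\lambda'\le(1+\delta)^2\lambda$, its candidate has expected squared error at most $(1+C\delta)\EE(\lambda)$.

\paragraph{Validation.}
Clip the candidates to $[-\log n,\log n]$, which does not increase their errors, and call them $f_1,\dots,f_T$. Let $\tilde f=f_{\hat k}$ minimize the validation error. This takes $\OO(Tn_2)=\OO(n)$ operations.

Condition on the candidates. Let $R_k=\|f_k-f^\star\|_{\LP}^2$, and let $\hat R_k$ be the validation average of $(f_k(X)-Y)^2-\varepsilon^2$. Then $\hat k$ minimizes $\hat R_k$, which has mean $R_k$ and variance at most $4(\delta^{-2}+\sigma^2)R_k/n_2$. If $R_k=0$, then $\hat R_k=0$ almost surely. The variable $\Xi=\sum_{k:R_k>0}(\hat R_k-R_k)^2/R_k$ satisfies
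\[
\E\,\Xi\le\frac{4T(\delta^{-2}+\sigma^2)}{n_2},\qquad |\hat R_k-R_k|\le\sqrt{\Xi R_k}\le\delta R_k+\frac{\Xi}{4\delta}.
\]
Thus $(1-\delta)R_{\hat k}\le(1+\delta)R_k+\Xi/(2\delta)$ for every $k$. Taking expectations proves Proposition~\ref{prop:grid}.

\paragraph{Convergence rates.}
For any $u\ge s$, the Fourier transform of $K_u(\cdot,0)$ is
\[
\pi^{d/2}\sum_{j=0}^{j_n}2^{-2ju}\exp(-\|\omega\|^2/4^{j+1}).
\]
Up to constants depending on $(u,d)$, it is bounded above by $(1+\|\omega\|)^{-2u}$ everywhere, and below by the same quantity for $\|\omega\|\le2^{j_n}$. By the upper bound, $K_u$ satisfies (iv) at order $u$. Since $K_u\preceq K_s$ as kernels, the whole list satisfies (iv) at order $s$ with a common $a_0$.

Let the constants now depend on $s'$ as well. For large $n$, the list contains a $u$ with $u\le s'<u+\delta$, and then $K_{s'}\preceq K_u\preceq4^{j_n\delta}K_{s'}\preceq CK_{s'}$. So $K_u$ satisfies (iv) at order $s'$, and Proposition~\ref{prop:approx} gives $\NN(\lambda)\le C\lambda^{-d/(2s')}$. Extend $f^\star$ to $\mathbb R^d$, and let $f$ be its part with frequencies $\|\omega\|\le2^{j_n}$. The lower bound on the Fourier transform of $K_{s'}$ shows that the norm of $f$ in the RKHS of $K_u$ is at most $C\|f^\star\|_{H^{s'}(\Omega)}$. By the Cauchy--Schwarz inequality,
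\[
\|f-f^\star\|_\infty^2\le C2^{-j_n(2s'-d)}\|f^\star\|_{H^{s'}(\Omega)}^2\le\frac Cn\|f^\star\|_{H^{s'}(\Omega)}^2 .
\]
Hence $\lambda=n^{-2s'/(2s'+d)}$ is admissible for $K_u$, and $\EE(\lambda)\le C(\sigma^2+\|f^\star\|_{H^{s'}(\Omega)}^2)\lambda$. Proposition~\ref{prop:grid} gives the rate. The kernel values cost $\tO(n^{2d/(2s+d)})=o(n)$ operations in total, which completes the proof of Proposition~\ref{prop:adapt}.

\subsection{Proof of Proposition~\ref{prop:lower}}

\paragraph{A random kernel.}
Divide $\Omega$ into $L=\lfloor n^{1/(2s+d)}\rfloor^d$ equal cubes. In cube $i$, place a rescaled copy $\varphi_i$ of a fixed smooth compactly supported function, normalized by $\|\varphi_i\|_{L^2}^2=1/n$. The supports are disjoint, so $\|\sum_ia_i\varphi_i\|_{H^k(\mathbb R^d)}^2\le CL^{2k/d}\|a\|^2/n$ for $k=0$ and $k=r$. By H\"older's inequality in the Fourier domain, the same holds for $k=s$. Since $L^{1+2s/d}\le n$, there is a constant $C_1$ such that
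\[
\Big\|\sum_ia_i\varphi_i\Big\|_{H^s(\Omega)}^2\le C_1\|a\|^2/L .
\]
Let $D=2\lceil\delta^2L\rceil$ and $\lambda_n=D/n$. Give the cubes independent uniform colors $\chi_i\in\{1,\dots,D\}$. With $\psi_k=\sum_{i:\chi_i=k}\varphi_i$ and $\zeta=a_0^2/(3C_1)$, define
\[
K(x,x')=\zeta D\sum_{k=1}^D\psi_k(x)\psi_k(x'),\qquad f^\star=\sum_{i=1}^L\theta_i\varphi_i,\qquad \theta_i=(-1)^{\chi_i}.
\]
For $f=\sum_kb_k\psi_k$, where the sum is over the colors that occur, $\|f\|_\HH^2=\|b\|^2/(\zeta D)$. By (\ref{eq:chernoff}), with overwhelming probability each color occurs at most $3L/D$ times. For such a coloring, $\|f\|_{H^s(\Omega)}^2\le3C_1\|b\|^2/D=a_0^2\|f\|_\HH^2$, so (iv) holds. Also $\|f^\star\|_\HH^2\le1/\zeta$ and $\NN(\lambda_n)\le D$. Hence $\lambda_n$ is admissible and $\EE(\lambda_n)\le CD/n$.

\paragraph{Information on one sign.}
A kernel value is determined by a single test of the form ``is $\chi_i=\chi_j$?'', with $i\ne j$, or needs no test. Put $p_0=e^{-2}/4$ and $\beta=p_0/8$, and suppose that the algorithm makes at most $\beta^2LD$ tests. Let $q_i$ be the number of tests involving $i$, so that $\sum_iq_i\le2\beta^2LD$. Let $\bar\theta_i\in\{\pm1\}$ be the sign of $\int\bar f\varphi_i$.

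Fix $i$. Consider the modified run in which every test involving $i$ is answered ``no'', and let $\check\theta_i$ be the resulting sign. This run depends only on the data, the other colors and the random draws. Given the other colors, the two laws of the data corresponding to $\theta_i=\pm1$ have Kullback--Leibler divergence $n\|2\varphi_i\|_{L^2}^2/2=2$. The two error probabilities of a test between laws at divergence $\kappa$ sum to at least $e^{-\kappa}/2$ \citep[Lemma~2.6]{tsybakov2009}. Hence $\PP(\check\theta_i\ne\theta_i)\ge p_0$.

Given $\theta_i$, the data, the other colors and the random draws, $\chi_i$ is uniform on $D/2$ values. So it equals the color of one of the first $\lfloor\beta D\rfloor$ cubes compared with $i$ in the modified run with probability at most $2\beta$. If this does not happen and $q_i\le\beta D$, the two runs coincide. By Markov's inequality,
\[
\PP(\bar\theta_i\ne\theta_i)\ge p_0-2\beta-\frac{\E q_i}{\beta D}.
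\]

\paragraph{Conclusion.}
Summing over $i$, the expected number of sign errors is at least $L(p_0-4\beta)=Lp_0/2$. This number never exceeds $L$, so the colorings in which some color occurs more than $3L/D$ times contribute $o(L)$. Some remaining coloring therefore has at least $Lp_0/4$ expected errors. The functions $\sqrt n\varphi_i$ are orthonormal, so by Bessel's inequality each error contributes at least $1/n$ to $\|\bar f-f^\star\|_{L^2}^2$. For this coloring,
\[
\E\|\bar f-f^\star\|_{\LP}^2\ge\frac{p_0L}{4n}\ge c\log^2(n)\,\EE(\lambda_n).
\]
Since $\beta^2LD\ge c\,n^{2d/(2s+d)}/\log^2n$, the proposition follows.

\end{document}
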